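# Second-order conditions and global minima in planar Neumann control of quasilinear elliptic equations: complexity exp(Θ(log³(1/ε))) under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Box-constrained Neumann control of a nonmonotone quasilinear elliptic equation with Lipschitz conductivity is considered in a fixed plane polygon. For Lipschitz cost integrands, convex or not, the global infimum and an ε-optimal control can be computed in time $\exp(O(\log^3(1/\varepsilon)))$. The same time suffices to approximate the coercivity constant of the second derivative on the critical cone of a given stationary control. For this, the data are assumed smooth in the state, the control cost quadratic, and the cone described by at most $1/\varepsilon$ given arcs. Under the exponential time hypothesis (ETH), the exponent 3 is optimal for both tasks. This holds already for a tracking problem on a square, with a Tikhonov parameter and control bounds that shrink with ε.

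**Keywords:** Neumann boundary control, quasilinear elliptic equation, second-order optimality conditions, global optimization, computational complexity.

## 1. Introduction

We study optimal control problems for the equation

$$
\begin{cases}-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=0&\text{in }\Omega,\\ a(x,y)\nabla y\cdot\vec n=u&\text{on }\Gamma,\end{cases}\tag{1.1}
$$

where $\Omega$ is a plane polygon with boundary $\Gamma$ and the control $u$ obeys pointwise bounds.

Casas and Dhamo (2011) derived first- and second-order optimality conditions for such problems, following the work of Casas and Tröltzsch (2009) on distributed controls. Their sufficient condition is the hypothesis of the error analysis in Casas and Dhamo (2012). This theory leaves two questions open. How hard is it to check the second-order condition at a given stationary control? How hard is it to find a global solution?

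We show that, under the assumptions of Sections 2–4, both questions have the same answer. Time $\exp(C\log^3(1/\varepsilon))$ suffices for accuracy $\varepsilon$ (Theorems 3.1 and 4.1). Under ETH, time $\exp(c\log^3(1/\varepsilon))$ is necessary (Theorem 4.2).

The lower bound is the main result. It concerns the usual tracking functional on a square, with conductivity $1+b(x)\sin y$, and with a small Tikhonov parameter and small control bounds. It applies even to the task of deciding whether a given stationary control is the unique global solution and satisfies the sufficient condition, or is not a local solution at all.

Global solutions of semilinear problems need not be unique; see Pighin (2023). Ahmad Ali, Deckelnick and Hinze (2016) recognize global minima through a smallness condition on the adjoint state. Convex relaxations giving lower bounds are due to Leyffer and Manns (2024) and Pokotylo and Manns (2026). Houska and Chachuat (2019) give run-time bounds for complete search in Hilbert space. Rösch and Wachsmuth (2008) verify sufficient conditions numerically for semilinear problems. In finite dimensions, checking local optimality is NP-hard, by Murty and Kabadi (1987), whose use of a quadratic form built from a subset-sum problem we borrow. We know of no published matching bounds for either question above.

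The exponent 3 has a geometric meaning. Let $k=\log(1/\varepsilon)$. A line across $\Omega$ meets about $k$ Whitney squares of side larger than $\varepsilon$. On each square, a state is described by about $k$ numbers with $k$ digits each. The algorithm stores this information, and the lower bound shows that all of it can be needed. A related effect for graphs in the hyperbolic plane, with exponent 2, was found by Kisfaludi-Bak (2020).

Section 2 contains uniform estimates for (1.1) and a local description of its solutions. Section 3 treats global minimization, and Section 4 the second-order conditions and the lower bound. The construction behind the lower bound is given in the Appendix.

## 2. Study of the state equation

ASSUMPTION 2.1 *$\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygonal domain with rational vertices, $E\subset\Omega$ has positive measure, and $0<\alpha\le1\le\Lambda$.*

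ASSUMPTION 2.2 *The function $a:\mathbb R^2\times\mathbb R\to[\alpha,\Lambda]$ is $\Lambda$-Lipschitz. The function $f:\bar\Omega\times\mathbb R\to\mathbb R$ is $C^1$ in $y$, and*

$$
|f(x,0)|\le\Lambda,\quad \alpha\chi_E(x)\le\partial_yf(x,y)\le\Lambda,\quad |f(x,y)-f(x',y)|\le\Lambda(1+|y|)|x-x'|^{1/2}.
$$

The sets $\Omega,E$ and the constants in our assumptions are fixed. Generic constants $C$ and the algorithms may depend on them, but not on the particular data.

An algorithm is a deterministic Turing machine. It receives a small accuracy $\varepsilon$, which is a power of 2. It accesses each data function through an oracle that returns its value at a rational point to a requested number of digits. Integrals of Hölder functions are computed by Riemann sums, at a cost polynomial in the Hölder norm and the inverse accuracy.

We use the Kirchhoff function and the residual

$$
A(x,y)=\int_0^ya(x,s)\,ds,\qquad
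\langle R(y,u),\phi\rangle=\int_\Omega\{a(x,y)\nabla y\cdot\nabla\phi+f(x,y)\phi\}\,dx-\int_\Gamma u\phi\,d\sigma .
$$

THEOREM 2.1 *If $|u|\le\Lambda$, then (1.1) has a unique solution $y_u$. With $q_u=a(\cdot,y_u)\nabla y_u$ and a constant $M$,*

$$
\|y_u\|_{H^{3/2}(\Omega)}+\|y_u\|_{W^{1,4}(\Omega)}+\|y_u\|_{C^{1/2}(\bar\Omega)}+\|q_u\|_{H^{1/2}(\Omega)}\le M. \tag{2.1}
$$

*Proof.* Existence, uniqueness and regularity are Theorems 2.1 and 2.3 of Casas and Dhamo (2011). We check that the bound is uniform in the data. Their estimates (2.6) and (2.7) give

$$
\|y_u\|_{H^1(\Omega)}+\|y_u\|_{L^\infty(\Omega)}\le C(\|u\|_{L^2(\Gamma)}+\|f(\cdot,0)\|_{L^2(\Omega)}).\tag{2.2}
$$

The function $w=A(\cdot,y_u)$ satisfies $|\nabla w-q_u|\le\Lambda|y_u|$. Hence it solves a Neumann problem for $-\Delta+1$ with data bounded in $W^{1,3/2}(\Omega)^*$. This operator is an isomorphism from $W^{1,3}(\Omega)$ onto that space; see Dauge (1992) and Casas and Dhamo (2011, Remark 2.1). So $w$ and $y_u$ are bounded in $W^{1,3}(\Omega)$.

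Expanding the divergence in (1.1) now bounds $\Delta y_u$ in $L^{3/2}(\Omega)$ and $\nabla y_u\cdot\vec n$ in $L^2(\Gamma)$. Theorem A.1 of Casas and Dhamo (2011) then bounds $y_u$ in $H^{3/2}(\Omega)\subset W^{1,4}(\Omega)\subset C^{1/2}(\bar\Omega)$. Finally, multiplication by $a(\cdot,y_u)\in W^{1,4}$ is bounded on $L^2$ and $H^1$, hence on $H^{1/2}$. ∎

The next lemma replaces monotonicity. It uses a logarithmic estimate as in Droniou (2002).

LEMMA 2.1 *Let $\alpha\le\tilde a\le\Lambda$, $\|b\|_{L^4(\Omega)}\le\Lambda M$ and $\alpha\chi_E\le c\le\Lambda$. If $z\in H^1(\Omega)$ satisfies*

$$
\int_\Omega\{(\tilde a\nabla z+bz)\cdot\nabla\phi+cz\phi\}\,dx=\langle g,\phi\rangle\qquad\forall\phi\in H^1(\Omega),
$$

*then $\|z\|_{H^1(\Omega)}\le C\|g\|_{H^1(\Omega)^*}$.*

*Proof.* By homogeneity it suffices to bound $z$ when $\|g\|\le1$. Put $\phi=z/(1+|z|)$ and $\psi=\log(1+|z|)$. Then $|\phi|\le\psi$, $|\nabla\phi|\le|\nabla\psi|$ and $z\phi\ge\psi^2$. Testing with $\phi$ gives

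$$
\alpha\big(\|\nabla\psi\|_{L^2(\Omega)}^2+\|\psi\|^2_{L^2(E)}\big)\le(\|b\|_{L^2(\Omega)}+1)\|\psi\|_{H^1(\Omega)} .
$$

Thus $\|\psi\|_{H^1}\le C$. The inequality of Trudinger (1967) gives $\int_\Omega e^{4\psi}\le C$, so $\|z\|_{L^4}\le C$ and $\|bz\|_{L^2}\le C$. Testing with $z$ finishes the proof. ∎

THEOREM 2.2 *For $|u|\le\Lambda$ and every $y\in H^1(\Omega)$,*

$$\|y-y_u\|_{H^1(\Omega)}\le C\|R(y,u)\|_{H^1(\Omega)^*}.$$

*Proof.* Apply Lemma 2.1 to $z=y-y_u$, with $\tilde a=a(\cdot,y)$, $bz=[a(\cdot,y)-a(\cdot,y_u)]\nabla y_u$ and $cz=f(\cdot,y)-f(\cdot,y_u)$. ∎

We next construct a short list of functions that approximates all states on an interior disc. Its size matches the entropy bound of Kolmogorov and Tikhomirov (1959) for holomorphic functions. The proof is of Lyapunov–Perron type, as in the theory of inertial manifolds. We identify $\mathbb R^2$ with $\mathbb C$ and write $D$ for the closed unit disc.

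THEOREM 2.3 *There is $r_0>0$ with the following property. Let $n\ge1$, and let $\nabla_xa$ be $2^n$-Lipschitz in $x$. Let $B(x_0,r)\subset\Omega$, where $r\le r_0$ and $x_0,r$ have $O(n)$ binary digits. Then there are at most $2^{Cn^2}$ functions $w_p\in C(D)$ such that, for every $u$ with $|u|\le\Lambda$, one of them satisfies*

$$
|A(x,y_u(x))-w_p(\zeta)|\le Cn(2/3)^n\qquad\text{for }x=x_0+r\zeta,\ |\zeta|\le1/2 .
$$

*Each $w_p$ can be computed with error $2^{-n}$ on $\{|\zeta|\le1/2\}$ in time $2^{Cn}$.*

*Proof.* Let $Y(x,\cdot)$ be the inverse of $A(x,\cdot)$, truncated to $[-M,M]$. With $x=x_0+r\zeta$, put

$$
b(\zeta,w)=r(\nabla_xA)(x,Y(x,w)),\qquad g(\zeta,w)=r^2f(x,Y(x,w)),
$$

$$
\mathcal Bw(\zeta)=b(\zeta,w(\zeta))+\zeta\int_0^1t\,g(t\zeta,w(t\zeta))\,dt .
$$

Both $b$ and $g$ are bounded by $Cr$ and are $Cr$-Lipschitz in $w$. The last term has divergence $g(\zeta,w(\zeta))$. Hence the transformed state $w(\zeta)=A(x,y_u(x))$ satisfies

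$$\Delta w=\operatorname{div}\mathcal Bw.\tag{2.3}$$

Regarding vector fields as complex functions, define the area integrals

$$
TV(\zeta)=\frac1\pi\int_D\frac{V(\xi)}{\zeta-\xi},\qquad
T_nV(\zeta)=\frac1\pi\int_{|\xi|<1/2}\frac{V(\xi)}{\zeta-\xi}+\frac1\pi\int_{1/2<|\xi|<1}\frac{\zeta^n}{\xi^n}\frac{V(\xi)}{\zeta-\xi}.
$$

The Cauchy transform $T$ maps $L^\infty(D)$ boundedly into $C^{1/2}(D)$, and $\Delta\operatorname{Re}TV=2\operatorname{div}V$. The difference $(T_n-T)V$ is a polynomial in $\zeta$ of degree less than $n$, with coefficients bounded by $2^n\|V\|_\infty$.

Let $\omega(\zeta)=\max\{1,2|\zeta|\}^n$ and $\|V\|_\omega=\sup|V|/\omega$. From the kernel we read off $\|T_nV\|_\omega\le4\|V\|_\omega$. Since $\omega$ is radially nondecreasing, $\mathcal B$ is $Cr$-Lipschitz in this norm. Thus, for a small $r_0$ independent of $n$, the map $\mathcal K=\frac12\operatorname{Re}T_n\mathcal B$ is a contraction with constant $1/2$. For each polynomial $p$, let $w_p$ be the solution of

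$$w_p=\operatorname{Re}p+\mathcal Kw_p .$$

For a transformed state $w$, the function $w-\frac12\operatorname{Re}T\mathcal Bw$ is harmonic and bounded by $C$. It therefore equals $\operatorname{Re}\sum c_j\zeta^j$ with $|c_j|\le C$. The part of this series with $j\ge n$ is bounded by $C|\zeta|^n$ for $|\zeta|\le3/4$ and by $Cn$ everywhere. Its $\omega$-norm is thus at most $Cn(2/3)^n$. Consequently

$$\|w-\operatorname{Re}p-\mathcal Kw\|_\omega\le Cn(2/3)^n$$

for some $p$ of degree less than $n$ with coefficients bounded by $C2^n$. This remains true after rounding the coefficients to $2^{-n}\mathbb Z[i]$, which leaves $2^{Cn^2}$ polynomials. The contraction property gives the asserted estimate, because $\omega=1$ for $|\zeta|\le1/2$.

To compute $w_p$, perform $O(n)$ fixed-point steps. The values of $\operatorname{Re}p+\mathcal K$ have $C^{1/2}$ norm at most $2^{Cn}$. So each step can be carried out with uniform error $2^{-n-2}$ by quadrature and interpolation on a grid of $2^{Cn}$ points. Since $\omega\ge1$, the contraction bounds the accumulated error by $2^{-n-1}$ in the $\omega$-norm. ∎

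## 3. Global solution of the control problem

Consider

$$
(\mathcal P)\qquad \min\ J(u)=\int_\Omega L(x,y_u)\,dx+\int_\Gamma l(x,y_u,u)\,d\sigma,\qquad u_a\le u\le u_b\ \text{ a.e. on }\Gamma .
$$

We write $\mathcal J(y,u)$ for the same integrals with $y$ in place of $y_u$.

ASSUMPTION 3.1 *For each $K>0$ there is a fixed $\Lambda_K$ such that, for $|y|,|u|\le K$, the functions $L$ and $l$ are bounded, Lipschitz in $(y,u)$ and $\frac12$-Hölder in $x$, all with constant $\Lambda_K$. Moreover, $-\Lambda\le u_a\le u_b\le\Lambda$, and $u_a,u_b$ are $\frac12$-Hölder with constant $\Lambda/\varepsilon$.*

No convexity is assumed, so the infimum need not be attained.

THEOREM 3.1 *Under Assumptions 2.1, 2.2 and 3.1, an algorithm computes in time $\exp(C\log^3(1/\varepsilon))$ a number $J_\varepsilon$ and a step function $t:\Gamma\to[0,1]$ such that $u_\varepsilon=u_a+t(u_b-u_a)$ satisfies*

$$|J_\varepsilon-\inf(\mathcal P)|\le\varepsilon,\qquad J(u_\varepsilon)\le\inf(\mathcal P)+\varepsilon .$$

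*Proof.* Let $h=2^{-k}$, with $k$ chosen so that $\delta=h^{1/4}$ is a small fixed multiple of $\varepsilon$. Replace $a$ by its average in $x$ over squares of side $h$. This preserves Assumption 2.2 and makes $\nabla_xa$ Lipschitz with constant $C/h$. By Theorem 2.2 it changes $J$ by at most $Ch$.

*Step 1. A discrete functional.* Refine a fixed triangulation of $\Omega$ uniformly until all diameters are at most $h$. We consider triples $(y_h,q_h,u_h)$ of the following kind:

- $y_h$ is continuous and piecewise linear, with $|y_h|\le M$.
- $q_h$ is a lowest-order Raviart–Thomas field.
- $u_h=u_a+t(u_b-u_a)$. On each boundary edge, $t$ equals $t_1$ on an initial fraction $\tau$ of the edge and $t_2$ on the rest, with $t_1,t_2,\tau\in h\mathbb Z\cap[0,1]$.

Let $P_h$ denote averaging over the boundary edges. Define the least-squares residual

$$
\mathcal E=\|q_h-a(\cdot,y_h)\nabla y_h\|^2_{L^2(\Omega)}+\|\operatorname{div}q_h-f(\cdot,y_h)\|^2_{L^2(\Omega)}+\|q_h\cdot\vec n-P_hu_h\|^2_{L^2(\Gamma)}
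$$

and put $\Phi=\mathcal J(y_h,u_h)+\mathcal E/\delta$. Green's formula for $q_h$ and the estimate $\|\phi-P_h\phi\|_{L^2(\Gamma)}\le Ch^{1/2}\|\phi\|_{H^1(\Omega)}$ give $\|R(y_h,u_h)\|\le C(\mathcal E^{1/2}+\delta)$. By Theorem 2.2, every triple satisfies

$$
J(u_h)\le\mathcal J(y_h,u_h)+C(\mathcal E^{1/2}+\delta)\le\Phi+C\delta .\tag{3.1}
$$

Conversely, let $u=u_a+t(u_b-u_a)$ be feasible. On a boundary edge with midpoint $x_e$, put

$$g(s)=l\big(x_e,y_u(x_e),u_a(x_e)+s(u_b(x_e)-u_a(x_e))\big).$$

The convex envelope of $g$ on $[0,1]$ is attained by two-point combinations. So there are $t_1,t_2,\tau$ such that $\tau t_1+(1-\tau)t_2$ is the mean of $t$ on the edge, while $\tau g(t_1)+(1-\tau)g(t_2)$ is at most the mean of $g(t)$. After rounding, we obtain $u_h$ with

$$|P_h(u-u_h)|\le C\delta,\qquad \mathcal J(y_u,u_h)\le J(u)+C\delta .$$

By (2.1), the nodal interpolant of $y_u$ has error $Ch^{1/2}$ in $H^1\cap L^\infty$. The Raviart–Thomas interpolant of $q_u$ has $L^2$ error at most $Ch^{1/2}(\|q_u\|_{H^{1/2}}+\|\operatorname{div}q_u\|_{L^2})$. Its divergence is the elementwise mean of $f(\cdot,y_u)$, and its normal trace is $P_hu$; see Gatica (2014, Chapter 3). Using inverse estimates, we conclude that

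$$\mathcal E\le C\delta^2\quad\text{and}\quad\Phi\le J(u)+C\delta\tag{3.2}$$

whenever the nodal values of $y_h$ and the edge fluxes of $q_h$ are within $Ch^3$ of those of $y_u$ and $q_u$.

*Step 2. Blocks and lists.* Locate each nodal value at its node and each flux at the midpoint of its edge. Fix a rational $\kappa\le1/10$ with $8\kappa\operatorname{diam}\Omega\le r_0$. Suppose an unknown is located at $x$ with $\kappa\operatorname{dist}(x,\Gamma)\ge h$. Let $\rho$ be the largest power of 2 not exceeding $\kappa\operatorname{dist}(x,\Gamma)$, and assign the unknown to the half-open dyadic square of side $\rho$ containing $x$.

The unknowns assigned to one square form a block of size $\rho$. Each remaining unknown, and each triple $(t_1,t_2,\tau)$, forms a block of size $h$ by itself.

We give every block a list of at most $2^{Ck^2}$ possible values. A control block receives all its values. A single unknown receives all multiples of $h^3$ in a fixed bounded interval.

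For a square with centre $x_0$, apply Theorem 2.3 with $r=8\rho$. Choose $n=O(k)$ so that the approximation error is at most $h^{14}$. The nodes and edges of the block lie in $\{|\zeta|\le1/4\}$. For a transformed state $w$ we have $\|\mathcal Bw\|_{C^{1/2}}\le C/h$. By (2.3) and the interior Schauder estimate, the $C^{1,1/2}$ norm of $w$ on $\{|\zeta|\le1/2\}$ is at most $C/h$. Hence difference quotients of the matching $w_p$, with step $h^{10}$, approximate $\nabla w$ within $Ch^4$. The formulas

$$y_u=Y(x,w),\qquad q_u=r^{-1}\nabla w-(\nabla_xA)(x,y_u)$$

then give all unknowns of the block within $Ch^3$. We apply this procedure to every $w_p$ and round to $h^3\mathbb Z$, keeping nodal values in $[-M,M]$. The results form the list.

By (3.1) and (3.2), the minimum of $\Phi$ over the product of the lists is within $C\delta$ of $\inf(\mathcal P)$. Moreover, every $\delta$-minimizer yields a $C\delta$-optimal control.

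*Step 3. Dynamic programming.* The functional $\Phi$ is a sum of $O(h^{-2})$ terms, one per triangle, each involving at most nine blocks. We tabulate every term with error $h^3$, in total time $2^{Ck^2}$.

Fix a rational vector $e$ that is orthogonal to no side of $\Omega$. Order the triangles $T_1,T_2,\dots$ by the value of $e\cdot x$ at their barycentres. Call a block *active* at step $j$ if it occurs in a term with index $\le j$ and in a term with index $\ge j$.

An active block of size $\rho$ lies within $C\rho$ of a side of $\Omega$. It also lies within $C\rho$ of the line orthogonal to $e$ through the barycentre of $T_j$. This line is transversal to all sides, so the block lies in one of a bounded number of parallelograms of diameter $C\rho$. Thus $O(1)$ blocks of each size are active, and $O(k)$ blocks in total.

For every choice of values of the active blocks, store the minimum of the first $j$ terms over the blocks that are no longer active. Each table has at most $2^{Ck^3}$ entries and is obtained from the previous one by enumeration. The last table gives the minimum, and backtracking gives a minimizer. ∎

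## 4. Second-order optimality conditions

ASSUMPTION 4.1 *We have $l(x,y,u)=l_0(x,y)+\frac\lambda2u^2$ with a given $\lambda\in(0,1]$. The functions $a,f,L,l_0$ are $C^3$ in $y$, and their $y$-derivatives up to order three are bounded by $\Lambda_K$ for $|y|\le K$.*

From now on $\|\cdot\|$ is the norm of $L^2(\Gamma)$. Let $\bar u$ be a stationary control, and let $\bar d\in L^2(\Gamma)$ represent $J'(\bar u)$. Put

$$Z_a=\{\bar u=u_a\}\cup\{\bar d\ne0\},\qquad Z_b=\{\bar u=u_b\}\cup\{\bar d\ne0\}.$$

The critical cone and the coercivity constant are

$$
C_{\bar u}=\{v\in L^2(\Gamma): v\ge0\text{ on }Z_a,\ v\le0\text{ on }Z_b\},\qquad
\mu(\bar u)=\inf_{v\in C_{\bar u},\,\|v\|=1}J''(\bar u)v^2 .
$$

By Casas and Dhamo (2011, Theorems 6.1 and 6.2), $\mu(\bar u)\ge0$ is necessary and $\mu(\bar u)>0$ is sufficient for local optimality. Approximate function values do not determine $Z_a$ and $Z_b$, so these sets must be part of the input.

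THEOREM 4.1 *Let Assumptions 2.1, 2.2, 3.1 and 4.1 hold. Let $\bar u$ be a stationary control that is $\frac12$-Hölder with constant $\Lambda/\varepsilon$, and let $C_{\bar u}\neq\{0\}$. Suppose that $Z_a$ and $Z_b$ are, after modification on null sets, unions of at most $1/\varepsilon$ closed arcs. Given oracles for $\bar u$ and for*

$$d_a=\min\{1,\operatorname{dist}(\cdot,Z_a)\},\qquad d_b=\min\{1,\operatorname{dist}(\cdot,Z_b)\},$$

*one can compute $\mu(\bar u)$ within $\varepsilon$ in time $\exp(C\log^3(1/\varepsilon))$.*

*Proof.* We use Section 2 with $\Lambda+1$ in place of $\Lambda$. The map $u\mapsto y_u$ is $C^2$ from $L^{3/2}(\Gamma)$ to $W^{1,3}(\Omega)$, by Casas and Dhamo (2011, Theorem 3.2). We first need uniform bounds for it.

Let $\partial_yR(y_u,u)z=g$, where $g$ has norm 1 in $W^{1,3/2}(\Omega)^*$. Lemma 2.1 bounds $z$ in $H^1$. The function $w=a(\cdot,y_u)z$ satisfies

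$$|\nabla w-a\nabla z-z\,\partial_ya\,\nabla y_u|\le\Lambda|z|.$$

As in Theorem 2.1, this bounds $w$, and hence $z$, in $W^{1,3}$. Furthermore, the first two derivatives of $R$ are bounded and Lipschitz on bounded subsets of $W^{1,3}$. Implicit differentiation therefore gives

$$
J''(\bar u)v^2=\lambda\|v\|^2+B(v,v),\qquad |B(v,v')|\le C\|v\|_{L^{3/2}(\Gamma)}\|v'\|_{L^{3/2}(\Gamma)},\tag{4.1}
$$

$$
\big|J(\bar u+v)-J(\bar u)-\tfrac12J''(\bar u)v^2\big|\le C\|v\|^3\qquad(v\in C_{\bar u},\ |v|\le1).\tag{4.2}
$$

Here we used that $J'(\bar u)$ vanishes on $C_{\bar u}$. By (4.1), $-C\le\mu(\bar u)\le\lambda$; the upper bound follows by taking directions with shrinking supports.

For $-C\le\nu\le\lambda$ and $\theta=\varepsilon^{34}$, define

$$
m_\nu=\inf\Big\{J(u)-J(\bar u)-\frac\nu2\|u-\bar u\|^2:\ \bar u-\theta d_a\le u\le\bar u+\theta d_b\Big\}.
$$

If $\mu(\bar u)\ge\nu$, then $m_\nu\ge-C\varepsilon^{102}$ by (4.2).

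Suppose instead that $\mu(\bar u)\le\nu-\varepsilon$. Take $v\in C_{\bar u}$ with $\|v\|=1$ and $J''(\bar u)v^2\le\nu-\varepsilon/2$. Let

$$S=\{v<-\varepsilon^{-16}d_a\}\cup\{v>\varepsilon^{-16}d_b\}.$$

Almost everywhere on $S$ we have $0<d_a<\varepsilon^8$, or $0<d_b<\varepsilon^8$, or $|v|>\varepsilon^{-8}$. Hence $\sigma(S)\le C\varepsilon^7$ and $\|v\chi_S\|_{L^{3/2}}\le C\varepsilon^{7/6}$. By (4.1) and $\nu\le\lambda$, the direction $v_1=v\chi_{\Gamma\setminus S}$ satisfies

$$J''(\bar u)v_1^2-\nu\|v_1\|^2\le-\varepsilon/4 .$$

Using $u=\bar u+\theta\varepsilon^{16}v_1$, we get $m_\nu\le-\varepsilon^{101}/8+C\varepsilon^{102}$.

After the auxiliary cost is multiplied by $\varepsilon$, Theorem 3.1 applies to it, and we can compute $m_\nu$ within $\varepsilon^{102}$. The value $J(\bar u)$ is obtained by taking both bounds equal to $\bar u$. Thus the two cases can be distinguished. Letting $\nu$ run through a grid of step $\varepsilon$ gives $\mu(\bar u)$ within $C\varepsilon$, and it remains to rescale $\varepsilon$. ∎

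We turn to the lower bound. ETH is used in the following equivalent form, due to Impagliazzo, Paturi and Zane (2001): there is $\gamma>0$ such that no algorithm decides the satisfiability of all 3-CNF formulas with $n$ clauses in time $O(2^{\gamma n})$.

For the rest of the paper, fix

$$
\Omega=(-1,1)\times(0,2),\quad\Gamma_0=(-1,1)\times\{0\},\quad f_0=(x_2-1)_+,\quad\varphi=12x_2^2-4x_2^3,\quad y_d=\Delta\varphi-f_0\varphi .
$$

We consider the tracking problems with

$$
a=1+b(x)\sin y,\qquad f=f_0(x)y,\qquad J(u)=\frac12\|y_u-y_d\|^2_{L^2(\Omega)}+\frac\lambda2\|u\|^2 .\tag{4.3}
$$

THEOREM 4.2 *Assume ETH. There is $c_0>0$ and a family of pairs, each consisting of an accuracy $\varepsilon$ and a problem (4.3), with the following properties. With $\bar u=0$, all pairs satisfy the hypotheses of Theorem 4.1 with the same constants. Each pair satisfies one of the alternatives*

- **(A)** *$\mu(0)\ge\varepsilon$, and $J(u)\ge J(0)+\varepsilon\|u\|^2$ for all feasible $u$;*
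- **(B)** *$\mu(0)\le-\varepsilon$, and $\inf(\mathcal P)\le J(0)-\varepsilon$.*

*No algorithm decides which alternative holds in time $O(\exp(c_0\log^3(1/\varepsilon)))$.*

*Proof.* Take a formula with at most $k^3$ clauses, where $k$ is large. Let $c,\lambda_0,Z,\mathcal C$ and $z_v$ be as in Theorem A.1. Let $\chi$ be continuous, equal to 1 on $(-\infty,1]$, equal to 0 on $[3/2,\infty)$, and affine in between. Define

$$
b(x)=\frac{\chi(x_2)}{12x_2(2-x_2)}\int_0^{x_2}(\kappa c(x_1,t)-1)\,dt,\qquad\lambda=\kappa\lambda_0 .
$$

Choose $\kappa=2^{-O(k)}$ so small that $|\kappa c|\le1$ and that $b$ has an absolute Lipschitz constant. Then $|b|\le1/3$, so Assumption 2.2 holds with $\alpha=1/2$ and $E=\Omega\cap\{x_2>3/2\}$. Since $\partial_2\varphi=12x_2(2-x_2)$, we have

$$
1+\operatorname{div}(b\nabla\varphi)=\kappa c+c_1,\qquad c_1=1-\chi+|\chi'|\int_0^{x_2}(1-\kappa c)\,dt .
$$

Here $0\le c_1\le7$, and $c_1=0$ for $x_2<1$.

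With $\theta>0$ still to be chosen, take

$$u_a=-\theta\operatorname{dist}(\cdot,Z\cup(\Gamma\setminus\Gamma_0)),\qquad u_b=\theta\operatorname{dist}(\cdot,\Gamma\setminus\Gamma_0).$$

The control $0$ has state $0$. Its adjoint state is $\varphi$, because $\nabla\varphi\cdot\vec n=0$ on $\Gamma$. Since $\varphi=0$ on $\Gamma_0$, this control is stationary and its critical cone is $\mathcal C$.

Let $u$ vanish outside $\Gamma_0$. Testing (1.1) with $\varphi$ and integrating by parts gives

$$
J(u)-J(0)=\frac\lambda2\|u\|^2+\int_\Omega\Big\{\frac12y_u^2+\operatorname{div}(b\nabla\varphi)(1-\cos y_u)\Big\}\,dx .
$$

By (2.2), $\|y_u\|_{H^1}+\|y_u\|_{L^\infty}\le C\|u\|$. Subtracting the equations for $y_u$ and $z_u$ then gives $\|y_u-z_u\|_{H^1}\le C\|u\|^2$. Hence, for $\|u\|\le1$ and with an absolute constant in the remainder,

$$J(u)-J(0)=\tfrac12J''(0)u^2+O(\|u\|^3),\tag{4.4}$$

$$J''(0)u^2=\kappa\Big(\int_\Omega cz_u^2\,dx+\lambda_0\|u\|^2\Big)+\int_\Omega c_1z_u^2\,dx .\tag{4.5}$$

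If the formula is unsatisfiable, Theorem A.1(a) and (4.5) give $\mu(0)\ge\lambda/2$. All feasible controls belong to $\mathcal C$. So (4.4) gives $J(u)\ge J(0)+\frac\lambda8\|u\|^2$, provided $\theta/\lambda$ is small enough.

If the formula is satisfiable, take $v$ from Theorem A.1(b). The last term of (4.5) is $O(4^{-k^2})$, so $J''(0)v^2\le-2^{-Ck}$. After multiplying $v$ by a factor $2^{-O(k)}$ and enlarging $C$, we may also assume that $v$ is 1-Lipschitz. Then $\mu(0)\le-2^{-Ck}$, the control $\theta v$ is feasible, and

$$J(\theta v)-J(0)\le-2^{-Ck}\theta^2+C\theta^3 .$$

We can therefore choose first $\theta=2^{-O(k)}$ and then $\varepsilon=2^{-O(k)}$ so that (A) holds for unsatisfiable formulas and (B) for satisfiable ones. An oracle query of length $n$ can be answered in time $2^{Ck}n^C$. A decision algorithm with the stated running time would thus decide satisfiability in time $O(2^{Ck+Cc_0k^3})$. For small $c_0$ this contradicts ETH. ∎

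Since $J(0)$ is the same rational number for all problems (4.3), we obtain the following.

COROLLARY 4.1 *Under ETH, the quantity $C\log^3(1/\varepsilon)$ cannot be replaced by $o(\log^3(1/\varepsilon))$ in Theorem 3.1 or in Theorem 4.1.*

REMARK 4.1 For $b=0$, problem (4.3) is strictly convex. Its difficulty therefore comes from the dependence of the conductivity on the state. In the hard instances strict complementarity fails, and $\lambda$ and $\theta$ are powers of $\varepsilon$. We claim no lower bound for fixed $\lambda$. The algorithms settle the worst-case complexity, but their constants are far too large for practical use.

## A. Encoding satisfiability in a quadratic form on harmonic functions

For $v\in L^2(\Gamma)$, let $z_v$ solve $-\Delta z+f_0z=0$ in $\Omega$, with $\nabla z\cdot\vec n=v$ on $\Gamma$. This function is harmonic for $x_2<1$. By Casas and Dhamo (2011, Corollary A.1),

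$$\|z_v\|_{H^1(\Omega)}+\|z_v\|_{C^{1/2}(\bar\Omega)}\le C\|v\|.\tag{A.1}$$

In this appendix all constants are absolute, $k$ is sufficiently large, and $i$ is the imaginary unit.

THEOREM A.1 *From a 3-CNF formula with at most $k^3$ clauses, one can construct in time $2^{Ck}$:*

- *a number $\lambda_0\in[2^{-Ck},1]$;*
- *a union $Z\subset\Gamma_0$ of $O(k^3)$ closed intervals;*
- *a piecewise polynomial function $c$, supported in $(-1,1)\times(2^{-Ck},1)$, with $\|c\|_{C^{0,1}}\le2^{Ck}$.*

*With $\mathcal C=\{v\in L^2(\Gamma):v=0\text{ on }\Gamma\setminus\Gamma_0,\ v\ge0\text{ on }Z\}$, the following holds.*

*(a) If the formula is unsatisfiable, then $\int_\Omega cz_v^2\,dx\ge-\frac{\lambda_0}2\|v\|^2$ for all $v\in\mathcal C$.*

*(b) If it is satisfiable, then there is $v\in\mathcal C$ with $\|v\|_{C^{0,1}(\Gamma)}\le2^{Ck}$ such that*

$$\int_\Omega cz_v^2\,dx+\lambda_0\|v\|^2\le-2^{-Ck},\qquad |z_v|\le2^{-k^2}\ \text{ for }x_2\ge1 .$$

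We first define a quadratic form and prove four lemmas about it. The construction has three integer parameters $m,k_*,m'$. Each is a large constant multiple of $k$, and they are chosen in this order. Put $\eta=8^{-k}$.

*A linear system.* A clause is satisfied exactly when the sum of its three literals equals $1+s+s'$ for some new binary variables $s,s'$. On binary vectors, the residual of this equation is an integer of modulus at most 3. So $k$ such equations are equivalent to their sum with weights $1,4,\dots,4^{k-1}$. We also replace the constant 1 by a last variable. This gives $k^2$ equations

$$
\sum_{\ell=1}^ND^{jr}_\ell\xi_\ell=0\quad(1\le j,r\le k),\qquad N\le6k^3,\quad D^{jr}_\ell\in\mathbb Z,\quad|D^{jr}_\ell|\le4^k .\tag{A.2}
$$

The formula is satisfiable exactly when (A.2) has a binary solution with $\xi_N=1$.

*Nodes in the upper half-plane.* Variables will be carried along vertical columns, and the partial sums of (A.2) along $k$ horizontal layers, with $k$ sums in each layer. Let

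$$\tau=10^{-6},\qquad\beta_j=(1-\tau)^j,\qquad\beta_*=\beta_{k_*},\qquad X_\ell=2^k\ell .$$

Choose distinct points $o_0,\dots,o_{k+1}$ of modulus at most $1/8$ in the lattice $(32\lceil\sqrt k\rceil)^{-1}\mathbb Z[i]$. The *layer nodes* are

$$
p_{j,\nu,r}=\beta_j(\tau\nu+i+\tau o_r),\qquad1\le j\le k,\quad0\le\nu\le\nu_j=\lceil X_{N+1}/(\tau\beta_j)\rceil,\quad0\le r\le k+1 .
$$

Those with the same $(j,\nu)$ form a *cluster*. Put $\nu(\ell,j)=\lfloor X_\ell/(\tau\beta_j)\rfloor$. Column $\ell$ consists of the nodes $p_j^\ell=p_{j,\nu(\ell,j),0}$, and the point $P_\ell=X_\ell+i$ lies above it.

Below each column we add two slanted *legs*, with nodes

$$p_j^{\ell\pm}=X_\ell\pm4(\beta_k-\beta_j)+i\beta_j,\qquad k<j\le k_* .$$

They point to the real intervals $I_\ell^\pm$ with centres $X_\ell\pm4\beta_k$ and length $2\beta_*$. There are at most $4^k$ nodes in total.

*Functionals.* For a holomorphic function $F$ and a node $p$, set

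$$F[p]=\frac{(m-1)!}{(2m-1)!}(-2i\operatorname{Im}p)^mF^{(m)}(p).$$

To detect the sign of the control we use the weight

$$
W(\zeta)=\frac{\gamma}{1+\zeta^2}\Big(\frac{(1+4\zeta)^2}{17(1+\zeta^2)}\Big)^{m'},\qquad\text{with $\gamma$ such that }\int_{\mathbb R}W=1 .
$$

The expression in parentheses equals $1-(\zeta-4)^2/(17(1+\zeta^2))$ and tends to $16/17$ at infinity. Hence $\gamma\le C\sqrt{m'}$. Moreover, there are constants $R_1>5$ and $r_1<1$ such that

$$
|W(\zeta)|\le Cr_1^{m'}(1+|\zeta|)^{-2}\qquad\text{if }\zeta\in\mathbb R\setminus[3,5]\ \text{ or }\ |\zeta|\ge R_1 .\tag{A.3}
$$

At the last node $p=p^{\ell\pm}_{k_*}$ of a leg, put $\tilde F(\zeta)=F(\operatorname{Re}p+\beta_*\zeta)$. In this local coordinate, $p$ becomes $i$ and $I_\ell^\pm$ becomes $\pm[3,5]$. Define

$$S_\ell^\pm(F)=2\pi\operatorname*{Res}_{\zeta=i}\ \tilde F'(\zeta)W(\pm\zeta).$$

If $F'$ is holomorphic and bounded on the closed upper half-plane, the residue theorem gives

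$$S_\ell^\pm(F)=-i\int_{\mathbb R}\tilde F'(\xi)W(\pm\xi)\,d\xi .\tag{A.4}$$

*The quadratic form.* Let $U=\operatorname{Re}F$ and $T_\ell=F[p_{k,\nu(\ell,k),k+1}]$. We call the following quantities *defects*.

1. For each $\ell$, the differences of consecutive terms of $U(P_\ell),F'(P_\ell),F[p_1^\ell],\dots,F[p_k^\ell]$.
2. For $1\le j,r\le k$, the numbers $F[p_{j,0,r}]$ and $F[p_{j,\nu_j,r}]$, and, for $1\le\nu\le\nu_j$,
$$F[p_{j,\nu,r}]-F[p_{j,\nu-1,r}]-\sum_{\ell:\,\nu(\ell,j)=\nu}D_\ell^{jr}F[p_j^\ell].$$
3. The differences $F[p_{k,\nu,k+1}]-F[p_{k,\nu-1,k+1}]$ for $1\le\nu\le\nu_k$, and $T_N-F[p_k^N]$.
4. For each $\ell$, the differences of consecutive terms of each of the two sequences
$$F[p_k^\ell],\,F[p_{k+1}^{\ell-}],\dots,F[p_{k_*}^{\ell-}],\,S_\ell^-(F);\qquad T_\ell-F[p_k^\ell],\,F[p_{k+1}^{\ell+}],\dots,F[p_{k_*}^{\ell+}],\,S_\ell^+(F).$$

All of them depend only on $U$. Define

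$$
Q(U)=\eta^{-7}\sum|\text{defect}|^2+\sum_{\ell=1}^N\operatorname{Re}\Big(F[p_k^\ell]\,\overline{(T_\ell-F[p_k^\ell])}\Big)-\eta\,U(P_N)^2 .
$$

Any two points $p,p'$ that occur in the same summand satisfy

$$|p-p'|\le10^{-4}\operatorname{Im}p .\tag{A.5}$$

LEMMA A.1 *Suppose the formula is unsatisfiable. If $\varrho_0\ge0$ and $\operatorname{Re}S_\ell^\pm(F)\ge-\varrho_0$ for all $\ell$ and both signs, then $Q(U)\ge-\eta^{-7}\varrho_0^2$.*

*Proof.* Let $\varrho$ be the maximum of $\varrho_0$ and the moduli of all defects. Put $t_\ell=U(P_\ell)$ and $t=t_N$. Summing along a column gives $|F[p_j^\ell]-t_\ell|\le(k+1)\varrho$. Summing along the layers and legs then gives

$$
|T_\ell-t|\le\varrho/\eta,\qquad\Big|\sum_\ell D_\ell^{jr}t_\ell\Big|\le\varrho/\eta,\qquad-\varrho/\eta\le t_\ell\le t+\varrho/\eta .
$$

If $\varrho\ge\eta^3|t|$, then $|t|$, $|T_\ell|$ and $|F[p_k^\ell]|$ are at most $3\varrho\eta^{-3}$. The last two parts of $Q$ then add up to at least $-\eta^{-7}\varrho^2$. Since $\varrho^2\le\varrho_0^2+\sum|\text{defect}|^2$, the assertion follows.

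If $\varrho<\eta^3|t|$, then $t>0$. We show that $Q(U)\ge0$, and for this we may scale to $t=1$. If $Q(U)<0$, then

$$\sum_\ell t_\ell(1-t_\ell)\le\eta+CN\eta^2,$$

and each summand is at least $-2\eta^2$. So every $t_\ell$ is within $4\eta$ of some $\xi_\ell\in\{0,1\}$, and $\xi_N=1$. The integers $\sum_\ell D_\ell^{jr}\xi_\ell$ have modulus at most $4N4^k\eta+\eta^2<1$. Hence $\xi$ solves (A.2), a contradiction. ∎

The next lemma rests on the diagonal dominance of reproducing kernels, a device familiar from interpolation in Bergman spaces; see Rochberg (1982).

LEMMA A.2 *One can choose $m$, $k_*$ and $s=2^{-O(k)}\le2^{-6k}$ so that the following holds for all $m'\ge Ck$, with constants independent of $m'$. If the formula is satisfiable, there is a function $F$, holomorphic on the closed upper half-plane, such that*

$$Q(\operatorname{Re}F)\le-\eta/4,\qquad\operatorname{Im}F'\ge0\ \text{ on every }I_\ell^\pm,\qquad|F|+|F'|+|F''|\le2^{Ck},$$

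*and $|F(\zeta)|+s^{-1}|F'(\zeta)|\le2^{-2k^2}$ for $|\zeta|\ge1/(2s)$.*

*Proof.* To each of the functionals $F[p]$, $F(P_\ell)$, $F'(P_\ell)$ and $S_\ell^\pm(F)$ we attach a function, called its atom, on which the functional takes the value 1.

- The atom of $F[p]$ is $\psi_p(\zeta)=(2i\operatorname{Im}p/(\zeta-\bar p))^m$.
- With $\phi=2i/(\zeta-\bar P_\ell)$, the atoms of $F(P_\ell)$ and $F'(P_\ell)$ are $2\phi-\phi^2$ and $2i(\phi-\phi^2)$. Each of these two functionals vanishes on the atom of the other. We call these the top atoms.
- For $S_\ell^\pm$, take $10^4i/(\zeta\mp4+100i)$ in the local coordinate and divide it by its value under $S_\ell^\pm$. By (A.3) and (A.4), this value is within $0.03$ of 1. The resulting interval atom satisfies $|\tilde\psi'-i|\le0.1$ on $\pm[3,5]$.

We claim that, for each functional, the moduli of its values on all other atoms add up to at most $1/2$.

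For the functionals $F[p]$, a direct computation gives

$$|\psi_{p'}[p]|=\Big(1+\frac{|p-p'|^2}{4\operatorname{Im}p\operatorname{Im}p'}\Big)^{-m}.$$

The other nodes in the cluster of $p$ contribute at most $\sum_{g\in\mathbb Z^2\setminus\{0\}}\exp(-|g|^2m/(Ck))$. The remaining nodes contribute at most $4^ke^{-m/C}$. The $4N$ top and interval atoms are bounded by $C$, so by Cauchy's estimate each contributes at most $Cm2^{-m}$. The total is small if $m/k$ is large.

For $F(P_\ell)$ and $F'(P_\ell)$, each $\psi_p$ contributes at most $m(1-\tau/4)^m$, since $\operatorname{Im}p\le1-\tau/2$. Each top atom of another column contributes at most $C2^{-k}$, and each interval atom at most $C\beta_*$. This total is small if $m/k$ is large.

For $S_\ell^\pm$, we estimate $\beta_*|\psi'|$ on $I_\ell^\pm$. Every leg node $p$ has horizontal distance at least $3\operatorname{Im}p$ from this interval, so its atom gives at most $m(2/3)^m$. Layer and top atoms give at most $Cm2^m\beta_*/\beta_k$. Other interval atoms give at most $C(\beta_*/\beta_k)^2$. Choosing first $m/k$ and then $k_*/k$ large, we obtain

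$$\sum_{\text{other atoms }\psi}\ \beta_*\sup_{I_\ell^\pm}|\psi'|\le\eta^7 .\tag{A.6}$$

On all of $\mathbb R$ we have $\beta_*|\psi'|\le Cm2^m$. By (A.3) and (A.4), the sum for $S_\ell^\pm$ is therefore at most $2\eta^7$ whenever $m'\ge Ck$. This proves the claim.

Now let $\xi$ be a binary solution of (A.2) with $\xi_N=1$. We prescribe the following values:

- $\xi_\ell$ for $F(P_\ell)$, $F'(P_\ell)$, column $\ell$ and its left leg, and $1-\xi_\ell$ for its right leg;
- the partial sums of (A.2) at the nodes $p_{j,\nu,r}$ with $1\le r\le k$;
- $1$ at the nodes $p_{k,\nu,k+1}$, and $0$ at all remaining nodes;
- $\xi_\ell+\eta^5$ for $S_\ell^-$, and $1-\xi_\ell+\eta^5$ for $S_\ell^+$.

These values are bounded by $1/\eta$. By the claim, they are attained by a combination $F_0$ of the atoms with coefficients bounded by $2/\eta$. Only the $2N$ defects at the ends of the legs are nonzero, so

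$$Q(\operatorname{Re}F_0)=2N\eta^3-\eta\le-\eta/2 .$$

The coefficient of each interval atom is within $4\eta^6$ of the prescribed value, which is real and at least $\eta^5$. Together with (A.6), this gives $\beta_*\operatorname{Im}F_0'\ge\eta^5/2$ on every $I_\ell^\pm$. Also, $F_0$ and its first two derivatives are bounded by $2^{Ck}/(1+|\zeta|)$.

Finally, put $F=F_0\cdot(1-i\vartheta\zeta)^{-k}$ with a small $\vartheta>0$. Then $F-F_0$ and its derivative are bounded by $2^{Ck}\vartheta$ on the closed half-plane. By Cauchy's estimate and (A.4), each functional changes by at most $2^{Ck}\vartheta$, independently of $m'$. So the first three assertions hold for a suitable $\vartheta=2^{-O(k)}\le2^{-3k}$. Set $s=\vartheta^2$. For $|\zeta|\ge1/(2s)$ the new factor has modulus at most $(2\vartheta)^k$, which gives the last assertion. ∎

Let $Z\subset\Gamma_0$ be the union of the intervals $sI_\ell^\pm$, and put $U_v(\zeta)=z_v(s\zeta)$. On the rectangle $s^{-1}((-1,1)\times(0,1))$ we write $U_v=\operatorname{Re}F_v$ with $F_v$ holomorphic. This rectangle contains the discs $B(p,\operatorname{Im}p)$ for all points $p$ occurring in $Q$.

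LEMMA A.3 *For every $v\in\mathcal C$ we have $\operatorname{Re}S_\ell^\pm(F_v)\ge-Cr_1^{m'}\|v\|$.*

*Proof.* Take a cut-off function $0\le\chi\le1$ that equals 1 for $|\zeta|\le R_1$ and vanishes for $|\zeta|\ge2R_1$. For smooth $v$, Stokes' formula in the local coordinate gives

$$
\operatorname{Re}S_\ell^\pm(F_v)=\int_{\mathbb R}\chi\,W(\pm\xi)\operatorname{Im}\tilde F_v'(\xi)\,d\xi-2\operatorname{Re}\int_{\operatorname{Im}\zeta>0}\tilde F_v'(\zeta)\,W(\pm\zeta)\,\bar\partial\chi .
$$

On the real axis, $\operatorname{Im}\tilde F_v'$ equals $s\beta_*v$ at the corresponding boundary point. With this substitution, the identity extends to $v\in L^2$ by density. The integral over $\pm[3,5]$ is nonnegative for $v\in\mathcal C$. By (A.3) and scaling, the other terms are bounded by $Cr_1^{m'}(\|v\|_{L^1(\Gamma)}+\|\nabla z_v\|_{L^2(\Omega)})$. Now use (A.1). ∎

LEMMA A.4 *Given $m'=O(k)$ and $\lambda_0=2^{-O(k)}$, one can construct in time $2^{Ck}$ a function $c$, with the support and norm stated in Theorem A.1, such that*

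$$\Big|\int_\Omega cz_v^2\,dx-Q(U_v)\Big|\le\frac{\lambda_0}4\|v\|^2\qquad\forall v\in L^2(\Gamma).$$

*Proof.* Write $U=U_v$, $F=F_v$ and $K=\sup|U|$. Complexify $U^2$ by setting

$$G(\zeta,\omega)=\tfrac14\big(F(\zeta)+\overline{F(\bar\omega)}\big)^2 .$$

Then $G(p,\bar p)=U(p)^2$ and $\partial_\zeta G(p,\bar p)=U(p)F'(p)$. For $j,j'\ge1$,

$$\partial_\zeta^j\partial_\omega^{j'}G(p,\overline{p'})=\tfrac12F^{(j)}(p)\overline{F^{(j')}(p')} .$$

The Laurent coefficients of $W$ at $i$ that enter $S_\ell^\pm$ are bounded by $2^{Cm'}$. Hence $Q(U)$ is the real part of a linear combination of the numbers

$$\frac{(\operatorname{Im}p)^{j+j'}}{j!\,j'!}\,\partial_\zeta^j\partial_\omega^{j'}G(p,\overline{p'}),\qquad j,j'\le Ck,\tag{A.7}$$

where $p,p'$ satisfy (A.5). The number of terms and their coefficients are bounded by $2^{Ck}$.

Fix $p$, put $\rho=10^{-4}\operatorname{Im}p$, and consider

$$\Psi(t_1,t_2)=G\big(p+\rho(t_1+it_2),\ \bar p+\rho(t_1-it_2)\big).$$

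This function is holomorphic and bounded by $CK^2$ for complex $|t_1|,|t_2|\le2500$. For real arguments it equals $U(p+\rho(t_1+it_2))^2$.

Let $\Psi_n$ be its tensor-product Lagrange interpolant on the grid $\{0,1/n,\dots,1\}^2$. On the bidisc $|t_1|,|t_2|\le2$, the moduli of the Lagrange basis functions add up to at most $(6^nn^n/n!)^2\le267^n$. On the same bidisc, the Taylor polynomial of degree $n$ in each variable has error at most $CK^2\,1250^{-n}$. Therefore $|\Psi-\Psi_n|\le CK^22^{-n}$ there.

This bidisc covers the set $|\zeta-p|,|\omega-\bar p|\le2\rho$. By (A.5) and Cauchy's estimate, replacing $\Psi$ by $\Psi_n$ changes (A.7) by at most $2^{Ck-n}K^2$. We thus obtain explicit points $\zeta_g$ and, after rounding, rational weights $c_g$ with

$$\Big|Q(U)-\sum_gc_gU(\zeta_g)^2\Big|\le2^{Ck-n}K^2,\qquad\sum_g|c_g|\le2^{C(k+n)} .$$

Since $K\le C\|v\|$, a suitable $n=O(k)$ makes this error at most $\frac{\lambda_0}8\|v\|^2$.

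Finally, replace each value $z_v(s\zeta_g)^2$ by the average of $z_v^2$ against a bilinear hat function of integral 1 centred at $s\zeta_g$. By (A.1), a suitable width $2^{-O(k)}$ makes the additional error at most $\frac{\lambda_0}8\|v\|^2$. Take for $c$ the sum of these hat functions with weights $c_g$. ∎

*Proof of Theorem A.1.* Fix $m,k_*,s$ by Lemma A.2. Suppose first that the formula is satisfiable. Take $F$ from that lemma and put $V(x)=\operatorname{Re}F(x/s)$. On $\Gamma_0$, let $v$ be $\nabla V\cdot\vec n$ times a fixed smooth cut-off function that equals 1 for $|x_1|\le1/2$ and vanishes for $|x_1|\ge3/4$. Put $v=0$ on the rest of $\Gamma$.

On $\Gamma_0$ we have $\nabla V\cdot\vec n=s^{-1}\operatorname{Im}F'(x/s)$, so $v\in\mathcal C$. Moreover, $\|v\|_{C^{0,1}}\le2^{Ck}$, where $C$ depends neither on $m'$ nor on the formula. We can therefore fix $\lambda_0=2^{-O(k)}$ in advance so that $\lambda_0\|v\|^2\le\eta/16$. Next we fix $m'=O(k)$ so large that Lemma A.2 applies and that, with the constant of Lemma A.3,

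$$\eta^{-7}(Cr_1^{m'})^2\le\lambda_0/4 .$$

Then we take $c$ from Lemma A.4. None of these choices requires knowing whether the formula is satisfiable.

Assertion (a) now follows from Lemmas A.3, A.1 and A.4.

For (b), the function $z_v-V$ solves a Neumann problem for $-\Delta+f_0$ whose data are bounded by $2^{-2k^2}$. By (2.2), $\|z_v-V\|_{L^\infty(\Omega)}\le C2^{-2k^2}$. This gives the bound on $z_v$ for $x_2\ge1$. By (A.7), the form $Q$ is bounded by $2^{Ck}$ with respect to the supremum norm. Hence

$$\int_\Omega cz_v^2\,dx+\lambda_0\|v\|^2\le-\frac\eta4+2^{Ck-2k^2}+\frac54\cdot\frac\eta{16}\le-\frac\eta8 .\qquad∎$$
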